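# MULTIVARIATE APPROXIMATION FROM SCATTERED DATA THAT ARE MOSTLY FALSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in the unit ball of $W_\infty^l(\mathbb R^d)$ is sampled at $N$ independent uniform sites in a bounded Lipschitz domain. Given its site and the earlier data, each reported value is within $\sigma$ of the truth with probability at least $\alpha$. It is otherwise arbitrary, but cannot depend on future sites. Both parameters are known, and $\alpha$ may tend to zero. We construct an approximant with $L$ candidate values at each point whenever $(L+1)\alpha\ge1+\gamma$ for a fixed $\gamma>0$. With high probability, at every point some candidate has error at most $C\Lambda(\rho+\sigma)$, where $\rho=(\log N/(\alpha N))^{l/d}$. The factor $\Lambda$ is $1$ for $l=1$, of order $\log(1/\alpha)/\log\log(1/\alpha)$ for $l=2$, and an arbitrarily small power of $1/\alpha$ for $l\ge3$. For fixed $\alpha$ and $L$ with $(L+1)\alpha\le1$, no method converges. If $L=O(1/\alpha)$, $\sigma\le\alpha$, and $\alpha\ge N^{-\theta}$ with $\theta<l/(l+d)$, our estimate is optimal apart from $\Lambda$. This factor comes from a Kakeya problem for polynomial graphs. In the same range, for $\sigma=\rho$, we show that it must be unbounded when $l\ge2$ and that its order is exact when $l=2$.

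**Key words.** scattered data, Monte Carlo approximation, contamination, list decoding, multiplicative weights, Kakeya maximal function

**AMS subject classifications.** 41A25, 41A63, 42B25, 62G35, 65D15

## 1. Introduction.

Large collections of measurements are seldom clean. Spurious readings may outnumber the real ones, with nothing to tell them apart. Gao, Sun, Wu, and Zhou [10] give corrupted and false data as the motivation for their Monte Carlo quasi-interpolant

$$\frac{|\Omega|}{N}\sum_{t=1}^N Y_t\,\Psi_h(x-X_t).\tag{1.1}$$

They obtain the rate $N^{-l/(2l+d)}$ and show that it persists under centered Gaussian noise. False values lie outside their analysis, and a single one can move (1.1) arbitrarily far. In this paper we study how much can be recovered from random scattered data when almost all of the values are false.

Fix positive integers $d,l$ and a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. Let $\mathcal B$ be the unit ball of $W_\infty^l(\mathbb R^d)$ for the norm $\sum_{|\beta|\le l}\|D^\beta f\|_\infty$. We observe $N\ge4$ pairs $(X_t,Y_t)$ and write $\mathcal F_t$ for the sigma-field generated by the first $t$ of them. Each site $X_t$ is uniform in $\Omega$ and independent of $\mathcal F_{t-1}$. About the values we assume only that

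$$\mathbb P\big\{|Y_t-f(X_t)|\le\sigma\ \big|\ \mathcal F_{t-1},X_t\big\}\ge\alpha,\qquad 1\le t\le N,\tag{1.2}$$

for an unknown $f\in\mathcal B$ and known $0<\alpha\le1$, $\sigma\ge0$. This covers Huber contamination [11] of the values at level $1-\alpha$, unlabeled mixtures of surfaces, and an adversary who knows $f$, the past, and the current site.

When $\alpha\le1/2$, very different functions can satisfy (1.2) for the same data. We therefore allow an *$L$-valued approximant* $\mathcal A$, which assigns to each $x$ a set $\mathcal A(x)$ of at most $L$ numbers, and we put

$$\operatorname{err}(f,\mathcal A)=\sup_{x\in\Omega}\operatorname{dist}\big(f(x),\mathcal A(x)\big).$$

Fix $0<\gamma\le1$, $0<\epsilon<1$, and $0<\theta<l/(l+d)$. Set

$$\rho=\Big(\frac{\log N}{\alpha N}\Big)^{l/d},\qquad \lambda(\alpha)=\frac{\log(16/\alpha)}{\log\log(16/\alpha)},\qquad \Lambda_l(\alpha)=\begin{cases}1,&l=1,\\ \lambda(\alpha),&l=2,\\ \alpha^{-\epsilon},&l\ge3.\end{cases}$$

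We prove the following two results.

(i) If $(L+1)\alpha\ge1+\gamma$, there is an $L$-valued scheme such that, with probability at least $1-1/N$,

$$\operatorname{err}(f,\mathcal A)\le C\,\Lambda_l(\alpha)\,\frac{\rho+\sigma}{\alpha L}.\tag{1.3}$$

(ii) If $(L+1)\alpha\le1$, the optimal error has a positive lower bound independent of $N$. If $\alpha\ge N^{-\theta}$, $\sigma\le\alpha$, and $N$ is large, then for every $L$ the optimal error is at least

$$c\,\frac{\rho+\sigma}{\alpha L},\qquad\text{and at least}\qquad c\,\lambda(\alpha)^{l-1}\frac{\rho+\sigma}{\alpha L}\quad\text{if }\sigma=\rho.\tag{1.4}$$

Throughout, positive constants $c,C$ may depend on $d,l,\Omega,\gamma,\epsilon,\theta$, but not on $N,\alpha,L,\sigma$, or $f$.

For $\alpha\ge N^{-\theta}$, the quantity $\rho$ is the optimal order of single-valued uniform recovery from $\alpha N$ exact random samples [16]. Thus about $1/\alpha$ candidates give, up to $\Lambda_l(\alpha)$, the accuracy available to someone who is told which values are true. For fixed $\alpha$ and $\sigma=0$, exactly $\lfloor1/\alpha\rfloor$ candidates are needed for convergence, and the error is then of order $(\log N/N)^{l/d}$. For $\alpha=N^{-\theta}$, $L=\lceil2/\alpha\rceil$, and $\sigma=0$, the optimal error is $N^{-(1-\theta)l/d+o(1)}$. The range of $\theta$ is the natural one: when $\alpha\le N^{-l/(l+d)}$, the data improve on a fixed list by at most a constant factor.

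The difficulty lies in the dependence on $\alpha$. The usual way to bound the length of a list is to show that any two candidates share only a fraction of order $\alpha$ of their supporting data. For local polynomial fits, this calls for about $1/\alpha$ true values in each window, and for a separation of $\alpha^{-(l-1)}$ times the tolerance. It leads to $\alpha^2N$ in place of $\alpha N$, and to $\alpha^{-(l-1)}$ in place of $\Lambda_l(\alpha)$.

We remove the first loss by a sequential reweighting that needs only about $\log N$ true values per window. We reduce the second by showing that polynomials which are mildly separated at one point have almost disjoint tubes around their graphs. For $l\ge3$, this step uses the maximal theorem of Zahl [25], which extends those of Córdoba [6] and Wolff [24]. Conversely, a Besicovitch-type construction produces false data that force the extra factor in (1.4).

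The scheme (1.1) has been developed further in [9, 23]. Single-valued nonparametric regression with a minority of corrupted values is treated in [7, 26]. Modal regression [5] produces multivalued estimates under smoothness assumptions on the joint density. List decoding of polynomials goes back to Sudan [22], and Arora and Khot [2] studied it for real data with a tolerance. Closest to our problem are list-decodable learning [4] and list-decodable linear regression [12, 20]. These papers concern parametric models in high dimensions and allow a stronger adversary; the overlap argument just described is of the kind used in [12]. The exponent $l/(l+d)$ occurs in [1] for detecting a smooth graph among uniformly random points. We know of no earlier result giving the optimal exponents for smooth functions under (1.2) as $\alpha\to0$.

Our reweighting draws on weighted majority [17], its list version [18], experts that may abstain [8], and the Soft-Bayes update [19]. The construction behind (1.4) adapts the digit constructions of small Kakeya sets in [13, 14, 21].

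Section 2 collects the tools. Section 3 constructs the scheme and proves (1.3), together with a weaker estimate for an adversary who also sees future sites. Section 4 proves the lower bounds, and section 5 states what remains open.

## 2. Preliminaries.

Numbers are *$\tau$-separated* if any two of them differ by at least $\tau$. Let $T=(g_1,\dots,g_m)$ be a tuple of functions, with repetitions allowed. Its *collision fraction* at tolerance $\tau$ is

$$\phi_{T,\tau}(x)=\frac1m\,\#\big\{i:\ |g_i(x)-g_j(x)|\le\tau\text{ for some }j\ne i\big\}.$$

We write $\langle\phi\rangle_Q$ for the average of $\phi$ over $Q$.

### 2.1. Tubes around polynomial graphs.

Let $q\ne0$ be a univariate polynomial of degree at most $r$, where $r\ge1$. The Remez inequality [3] gives, for every bounded interval $I$ and $\tau>0$,

$$\big|\{s\in I:|q(s)|\le\tau\}\big|\le4|I|\Big(\frac{\tau}{\sup_I|q|}\Big)^{1/r}.\tag{2.1}$$

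For $g\in L^{r+1}(\mathbb R^2)$ and $|v|\le2$, define

$$\mathcal M_\tau g(v)=\sup_p\frac1\tau\int_0^1\int_{|y-p(s)|\le\tau}|g(s,y)|\,dy\,ds,$$

where $p$ ranges over polynomials of degree at most $r$ with $p(0)=v$ and $\sup_{[0,1]}|p|\le2$. The following is the Kakeya-type maximal theorem of [25], specialized to this $(r+1)$-dimensional family of curves with $r$ free parameters.

**Lemma 2.1** (Zahl). *For $r\ge1$, $\epsilon'>0$, and $0<\tau\le3$,*

$$\|\mathcal M_\tau g\|_{L^{r+1}[-2,2]}\le C_{r,\epsilon'}\,\tau^{-\epsilon'}\|g\|_{L^{r+1}(\mathbb R^2)}.$$

We use it through a standard duality argument.

**Lemma 2.2.** *Let $0<\tau\le1$. Let $F$ be a family of polynomials of degree at most $r$, bounded by $1$ on $[0,1]$, whose values at $0$ are $\tau$-separated. Put $n_p(s)=\#\{p'\in F:|p'(s)-p(s)|\le\tau\}$. Then for every $\epsilon'>0$,*

$$\sum_{p\in F}\int_0^1n_p(s)^{1/r}\,ds\le C_{r,\epsilon'}\,\tau^{-\epsilon'}\,\#F.$$

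*Proof.* Let $U_p=\{(s,y):0\le s\le1,\ |y-p(s)|\le2\tau\}$, $W=\sum_p\mathbf 1_{U_p}$, and $g=W^{1/r}$. If $|v-p(0)|<\tau/2$, the polynomial $p+v-p(0)$ shows that $\int_{U_p}g\le3\tau\mathcal M_{3\tau}g(v)$. These intervals of $v$ are disjoint. Averaging over them, summing, and using Hölder's inequality and Lemma 2.1 with $\epsilon'/2$, we get

$$\int W^{1+1/r}=\sum_p\int_{U_p}g\le C\tau^{-\epsilon'/2}(\tau\,\#F)^{r/(r+1)}\Big(\int W^{1+1/r}\Big)^{1/(r+1)}.$$

Hence $\sum_p\int_{U_p}g\le C\tau^{1-\epsilon'}\#F$. Finally, $W(s,y)\ge n_p(s)$ when $|y-p(s)|\le\tau$, so $\int_{U_p}g\ge2\tau\int_0^1n_p^{1/r}$. ∎

### 2.2. Local polynomial nets.

Let $\mathcal Q$ be the family of cubes of the grid $h\mathbb Z^d$ that lie in $\Omega$. By the interior cone condition, there are $\kappa\ge1$, $0<s_0\le1$, and $c>0$, depending only on $\Omega$, such that

$$\#\big\{Q\in\mathcal Q:\ Q\subset\{y:s/2<|y-x|\le s\}\big\}\ge c(s/h)^d,\qquad x\in\Omega,\quad\kappa h\le s\le s_0.\tag{2.2}$$

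Let $x_Q$ be the center of $Q$, and let $Q^*$ be the concentric closed cube of side $2\kappa h$. If $\kappa h\le s_0$, the cubes $Q^*$ cover $\Omega$.

Let $\mathcal H_Q$ consist of the polynomials $\sum_{|\beta|<l}c_\beta(x-x_Q)^\beta$ with $c_\beta\in h^l\mathbb Z\cap[-1,1]$. For $N^{-1/d}\le h\le1$, Taylor's theorem and counting give

$$\min_{p\in\mathcal H_Q}\|f-p\|_{L^\infty(Q^*)}\le C_1h^l\quad(f\in\mathcal B),\qquad\log\#\mathcal H_Q\le C_2\log N,\tag{2.3}$$

where $C_1,C_2\ge1$ depend only on $d,l,\Omega$.

## 3. Multivalued Monte Carlo approximation scheme.

In this section we assume $(L+1)\alpha\ge1+\gamma$ and set

$$K=\Big\lfloor\frac{1+\gamma/2}{\alpha}\Big\rfloor,\qquad m=\Big\lceil\frac{1+\gamma}{\alpha}\Big\rceil,\qquad\eta=\frac{\gamma}{25}.$$

Then $1\le K\le m-1\le L$, $m-1\le2/\alpha$, and $1-K/m\ge\gamma/4$.

We first describe the reweighting. Let $\mathcal H$ be a finite family of measurable functions on a measurable set $D\subset\Omega$, and let $\delta>0$. Each $p\in\mathcal H$ starts with weight $w(p)=1$. Pairs with $X_t\notin D$ are skipped. Every other pair $(x,y)=(X_t,Y_t)$ is processed in three steps.

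1. *Provisional list.* Put $R_0=\mathcal H$. For $i=1,\dots,K+1$, choose $y_i$ to maximize the total weight $\mu_i$ of
$$G_i=\{p\in R_{i-1}:|p(x)-y_i|\le\delta\},$$
and put $R_i=\{p\in R_{i-1}:|p(x)-y_i|>3\delta\}$. It suffices to try the numbers $p(x)+\delta$, $p\in\mathcal H$, in a fixed order. The provisional list is $\{y_1,\dots,y_K\}$. The members of $R_K$ are said to be *missed*.

2. *Stakes.* If $R_K$ is empty, put $b\equiv0$. Otherwise $\mu_1\ge\dots\ge\mu_{K+1}>0$, and we put
$$b(p)=\frac{\gamma}{12}\cdot\begin{cases}\mu_{K+1}/\mu_i,&p\in G_i,\ i\le K,\\ 1,&p\in R_K,\\ 0,&\text{otherwise.}\end{cases}$$

3. *Update.* With $Z(p)=\mathbf 1\{|y-p(x)|\le\delta\}$, multiply $w(p)$ by
$$1+b(p)\Big(Z(p)-\frac1{K+1}\Big).$$

The weights stay positive, and the first two steps do not use $y$. Let $M(p)$ be the number of times that $p$ is missed. This count includes the sites whose values are false.

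**Theorem 3.1.** *Suppose that $p^*\in\mathcal H$ satisfies $\mathbb P\{|Y_t-p^*(X_t)|\le\delta\mid\mathcal F_{t-1},X_t\}\ge\alpha$ on the event $X_t\in D$, for every $t$. Then*

$$\mathbb E\exp\big(\alpha\gamma^2M(p^*)/72\big)\le\#\mathcal H.\tag{3.1}$$

*Proof.* We first show that the total weight never increases. Consider a step with $R_K\ne\emptyset$. Members of two different sets among $G_1,\dots,G_K,R_K$ differ at $x$ by more than $2\delta$. Hence at most one of these sets contains functions with $Z(p)=1$. If it is $G_i$, those functions have total weight at most $\mu_i$. If it is $R_K$, they have total weight at most $\mu_{K+1}$, by maximality. Therefore

$$\sum_pw(p)b(p)Z(p)\le\frac{\gamma}{12}\,\mu_{K+1}\le\frac1{K+1}\sum_pw(p)b(p).$$

The second inequality holds because each of the $K+1$ sets contributes at least $\gamma\mu_{K+1}/12$ to the last sum. This proves the claim, and so $w(p^*)\le\#\mathcal H$ at all times.

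Next put $\alpha_0=1/(K+1)$. Then $\alpha-\alpha_0\ge\alpha\gamma/3$. Condition on $\mathcal F_{t-1}$ and $X_t\in D$, which determine the stake $b_t=b(p^*)$. Let $u=b_t(Z(p^*)-\alpha_0)$. The conditional mean of $1/(1+u)$ is nonincreasing in the conditional probability that $Z(p^*)=1$. To bound it, we may thus take this probability to be $\alpha$. In that case $\mathbb E(Z(p^*)-\alpha_0)^2\le\alpha$. Since $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$, and $b_t\le\gamma/12$, we obtain

$$\mathbb E\Big[\frac1{1+u}\ \Big|\ \mathcal F_{t-1},X_t\Big]\le1-\frac{\alpha\gamma b_t}{3}+2\alpha b_t^2\le e^{-\alpha\gamma b_t/6}.$$

Set $b_t=0$ at skipped steps, and let $w_t$ denote the weights after step $t$. It follows that

$$w_t(p^*)^{-1}\exp\Big(\frac{\alpha\gamma}{6}\sum_{i\le t}b_i\Big)$$

is a supermartingale starting at $1$. Now use $w_N(p^*)\le\#\mathcal H$ and $\sum_tb_t\ge\gamma M(p^*)/12$. ∎

This already gives approximation in measure for any totally bounded class.

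**Corollary 3.1.** *Let $f$ satisfy (1.2) and lie within uniform distance $\omega>0$ of a known finite family $\mathcal H$ on $\Omega$. There is a randomized $L$-valued scheme with*

$$\mathbb E\,\frac{|\{x\in\Omega:\operatorname{dist}(f(x),\mathcal A(x))>4\omega+3\sigma\}|}{|\Omega|}\le\frac{72\log\#\mathcal H}{\gamma^2\alpha N}.$$

*Proof.* Take $D=\Omega$, $\delta=\omega+\sigma$, and $p^*\in\mathcal H$ within $\omega$ of $f$. Choose $t$ uniformly from $\{1,\dots,N\}$, and let $\mathcal A(x)$ be the provisional list at $x$ computed from $w_{t-1}$. Since $X_t$ is independent of $w_{t-1}$, the left side is at most $\mathbb EM(p^*)/N$. Apply Jensen's inequality to (3.1). ∎

*Remark 3.1.* For $\mathcal B$ one can take $\log\#\mathcal H\le C\omega^{-d/l}$ [15]. Thus the error is $O((\alpha N)^{-l/d}+\sigma)$ outside a set whose expected measure is below any prescribed positive constant.

Provisional lists can change abruptly with $x$, so the exceptional set is not easily removed. The next lemma transfers information from most points of a cube to every point.

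**Lemma 3.1.** *Put $\Gamma_0(m)=1$, $\Gamma_1(m)=\log m$, and $\Gamma_r(m)=m^\epsilon$ for $r\ge2$. For each $0<\eta'<1$ there is $C_*=C_*(d,r,\epsilon,\eta')$ with the following property. Let $T$ be a tuple of $m\ge2$ polynomials of degree at most $r$ on $\mathbb R^d$, and let $\tau>0$. If their values at some point $x_0$ of a cube $Q$ are $C_*\Gamma_r(m)\tau$-separated, then $\langle\phi_{T,\tau}\rangle_Q\le\eta'$.*

*Proof.* Normalize $\tau=1$ and write $S=C_*\Gamma_r(m)$, with $C_*$ so large that $S\ge2$. The case $r=0$ is immediate.

Let $\ell(v)$ be the length of the ray from $x_0$ in the unit direction $v$ inside $Q$. Polar coordinates give

$$\langle\phi_{T,1}\rangle_Q\le d\,\sup_v\int_0^1\phi_{T,1}\big(x_0+s\ell(v)v\big)\,ds.$$

After replacing $\eta'$ by $\eta'/d$, we may therefore assume $d=1$, $Q=[0,1]$, and $x_0=0$.

If $r=1$, then (2.1) shows that a given $p\in T$ collides with another member on a set of measure at most

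$$\sum_{p'\ne p}\frac4{|p'(0)-p(0)|}\le\frac{8(1+\log m)}S.$$

This is at most $\eta'$ for large $C_*$.

Let $r\ge2$ and $R=(8m/\eta')^r$. Join two members of $T$ if their uniform distance on $[0,1]$ is at most $R$. By (2.1), a given member collides with members not joined to it on a set of measure at most $\eta'/2$.

It remains to treat collisions within a connected component $F$ having at least two members. Its diameter is at most $mR$, so $\tau_1:=S/(mR)\le1$. Subtract one member from all members and divide by $mR$. The resulting family satisfies the assumptions of Lemma 2.2 with $\tau_1$, and the collision tolerance becomes $\tau_1/S$.

Fix $p\in F$ and put $z=S^{1/r}$. Consider all component intervals $I$ of the sets

$$\{s\in[0,1]:|p'(s)-p(s)|<\tau_1\},\qquad p'\in F\setminus\{p\}.$$

There are finitely many, and $\sum_I\mathbf 1_I\le n_p$. None contains $0$, so $\sup_I|p'-p|=\tau_1$ for each. By (2.1), the collisions of $p$ with the corresponding $p'$ occupy at most $4|I|/z$ of $I$.

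Call $I$ *light* if $n_p\le z$ on at least half of it, and *heavy* otherwise. The light intervals contribute at most

$$\frac4z\sum_{I\text{ light}}|I|\le\frac8z\int_{\{n_p\le z\}}n_p\le8z^{-1/r}\int_0^1n_p^{1/r}.$$

The heavy intervals have a subfamily with the same union that covers no point more than twice. Their union therefore has measure at most

$$4\,|\{n_p>z\}|\le4z^{-1/r}\int_0^1n_p^{1/r}.$$

Sum over $p\in F$ and apply Lemma 2.2 with $\epsilon'=\epsilon/(r^2(r+1))$. Since $\tau_1^{-1}\le Cm^{r+1}$, the total is at most

$$CS^{-1/r^2}\tau_1^{-\epsilon'}\,\#F\le C(m^\epsilon/S)^{1/r^2}\,\#F.$$

For large $C_*$ this is at most $\eta'\,\#F/2$. Summing over the components completes the proof. ∎

We now localize the reweighting. Set

$$h=\Big(\frac{C_0\log N}{\alpha N}\Big)^{1/d},\qquad\delta=C_1h^l+\sigma,\qquad n=\frac{Nh^d}{|\Omega|},\tag{3.2}$$

where $C_0\ge1$. For each $Q\in\mathcal Q$, run the reweighting with $D=Q$ and $\mathcal H=\mathcal H_Q$, and retain

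$$\mathcal S_Q=\{p\in\mathcal H_Q:M(p)\le\eta n\}.$$

Let $p_Q$ be a fixed minimizer in (2.3) for the target $f$.

**Lemma 3.2.** *Assume (1.2). If the constant $C_0$ is large enough and $\kappa h\le s_0$, then with probability at least $1-1/N$, for all $Q\in\mathcal Q$,*

$$p_Q\in\mathcal S_Q\qquad\text{and}\qquad\langle\phi_{T,6\delta}\rangle_Q>\eta\quad\text{for every }T\in\mathcal S_Q^m.\tag{3.3}$$

*Proof.* For a given $Q$, consider three events:

(a) $p_Q\in\mathcal S_Q$.

(b) The number $n_Q$ of sites in $Q$ is at least $n/2$.

(c) Every $T\in\mathcal H_Q^m$ with $\langle\phi_{T,6\delta}\rangle_Q\le\eta$ satisfies $\sum_{X_t\in Q}\phi_{T,6\delta}(X_t)\le2\eta n$.

By Theorem 3.1, Chernoff's inequalities, and (2.3), the probability that one of them fails is at most

$$N^{C_2}e^{-\alpha\gamma^2\eta n/72}+e^{-n/8}+N^{C_2m}e^{-\eta n/3}.$$

We have $\alpha n=C_0\log N/|\Omega|$, $m\le3/\alpha$, and $\#\mathcal Q\le|\Omega|N$. For large $C_0$, all three events therefore hold in all cubes with probability at least $1-1/N$.

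Assume this, and let $T\in\mathcal S_Q^m$. At a site $X_t\in Q$, each entry of $T$ is either missed or within $3\delta$ of one of the $K$ provisional values. Two entries near the same provisional value collide. So the number of entries that do not collide is at most $K$ plus the number that are missed. Summing over the sites gives

$$\sum_{X_t\in Q}\phi_{T,6\delta}(X_t)\ge\Big(1-\frac Km\Big)n_Q-\eta n\ge\Big(\frac\gamma8-\eta\Big)n>2\eta n.$$

By (c), $\langle\phi_{T,6\delta}\rangle_Q>\eta$. ∎

**Theorem 3.2.** *Let $(L+1)\alpha\ge1+\gamma$. There is a deterministic $L$-valued scheme such that, for every $f\in\mathcal B$ and all data satisfying (1.2), with probability at least $1-1/N$,*

$$\operatorname{err}(f,\mathcal A)\le C\,\Lambda_l(\alpha)\,\frac{\rho+\sigma}{\alpha L}.$$

*Proof.* A fixed list of $L$ equally spaced numbers gives error at most $1/L$. We may therefore assume that $\Lambda_l(\alpha)\rho$ is smaller than any prescribed positive constant. In particular, $\kappa h\le s_0$. We work on the event (3.3).

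It suffices to find, for each $x$, at most $m-1$ intervals of radius $C\Lambda_l(\alpha)\delta$ whose union contains $f(x)$. Indeed, placing $\lfloor L/(m-1)\rfloor\ge\alpha L/4$ equally spaced numbers in each interval then gives the result. If the construction below yields no intervals or too many, the scheme returns $\{0\}$.

Given $x$, choose $Q$ with $x\in Q^*$. Take $C_*$ from Lemma 3.1 with $r=l-1$ and $\eta'=\eta/(2\kappa)^d$, and put $\Delta=6C_*\Gamma_{l-1}(m)\delta$. Choose a maximal $\Delta$-separated subset of

$$\{p(x):p\in\mathcal S_Q\}.\tag{3.4}$$

If it had $m$ elements, Lemma 3.1 on $Q^*$ would give a tuple $T\in\mathcal S_Q^m$ with $\langle\phi_{T,6\delta}\rangle_Q\le\eta$, contrary to (3.3). So it has at most $m-1$ elements. Since $p_Q\in\mathcal S_Q$, one of them is within $\Delta+\delta$ of $f(x)$. This proves the theorem for $l\ne2$. For $l=2$ it gives the estimate with $\log(2/\alpha)$ in place of $\lambda(\alpha)$.

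To finish the case $l=2$, we use many cubes at once. Let $\mathcal G$ be the set of $g\in\mathcal B$ that lie, on every $Q\in\mathcal Q$, within $\delta$ of some member of $\mathcal S_Q$. By (3.3),

$$f\in\mathcal G,\qquad\langle\phi_{T,8\delta}\rangle_Q>\eta\quad\text{for all }T\in\mathcal G^m,\ Q\in\mathcal Q.\tag{3.5}$$

Let $S=C'\lambda(\alpha)$ with $C'$ large. We claim that no $T\in\mathcal G^m$ has $S\delta$-separated values at a point $x\in\Omega$. A maximal $S\delta$-separated subset of $\{g(x):g\in\mathcal G\}$ then supplies the required intervals.

Suppose that such $T$ and $x$ exist. Put $s_*=\sqrt S\,h/4$. By our first reduction we may assume $s_*\le s_0$. For two entries $g_i,g_j$ and a unit vector $v$, let $q(s)=(g_i-g_j)(x+sv)$ and $q_0=|q(0)|$. Then $q'$ is $2$-Lipschitz, $s_*^2\le q_0/16$, and $8\delta\le q_0/4$ once $S\ge32$.

If $|q|\le8\delta$ somewhere on $[0,s_*]$, let $s_1$ be the first such point. The mean value theorem gives a point at which $|q'|\ge3q_0/(4s_1)$. Hence, throughout $[0,s_*]$,

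$$|q'|\ge\frac{3q_0}{4s_1}-2s_*\ge\frac{q_0}{2s_1}.$$

The set $\{s\le s_*:|q(s)|\le8\delta\}$ is thus an interval starting at $s_1$, of length at most $32\delta s_1/q_0$. Its measure with respect to $ds/s$ is at most $32\delta/q_0$. Summing over $j\ne i$, averaging over $i$, and integrating over $v$, we find

$$\int_{|y-x|\le s_*}\frac{\phi_{T,8\delta}(y)}{|y-x|^d}\,dy\le\frac{C\log m}S.$$

On the other hand, by (2.2) and (3.5), each dyadic shell with outer radius between $\kappa h$ and $s_*$ contributes at least $c\eta$ to this integral. For large $C'$ there are at least $c\log S$ such shells. Therefore $S\log S\le C\log m$, with $C$ independent of $C'$. But $\lambda(\alpha)\ge\sqrt{\log(16/\alpha)}$, so

$$S\log S\ge\tfrac12C'\log(16/\alpha)\ge\tfrac12C'\log m.$$

This is a contradiction for large $C'$. ∎

*Remark 3.2.* The scheme based on (3.4) reads the data once. Given $\mathcal Q$, it computes the intervals at a point in a number of arithmetic operations polynomial in $N$, with an exponent depending on $d$ and $l$. We make no such claim for the refinement at $l=2$, for Corollary 3.1, or for the next proposition.

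We close this section with an adversary who sees the entire sample in advance. The list length and the factor $\Lambda_l(\alpha)$ are unchanged, but our proof gives only the effective sample size $\alpha^2N$.

**Proposition 3.1.** *Let $(L+1)\alpha\ge1+\gamma$. Let the sites be independent and uniform, and mark each independently with probability $\alpha$. The marks are hidden from the scheme. Let the values depend arbitrarily on all sites and marks, subject to $|Y_t-f(X_t)|\le\sigma$ at marked sites. Then the conclusion of Theorem 3.2 holds with $\rho$ replaced by $(\log N/(\alpha^2N))^{l/d}$.*

*Proof.* Replace $\alpha$ by $\alpha^2$ in (3.2). It is enough to define sets $\mathcal S_Q$ that satisfy (3.3). For $p\in\mathcal H_Q$ and $T'\in\mathcal H_Q^{m-1}$, let $U\subset Q$ be the set on which $p$ differs from every entry of $T'$ by more than $6\delta$. Retain $p$ if, for every $T'$,

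$$\#\{t:X_t\in U,\ |Y_t-p(X_t)|\le\delta\}\ge\alpha n\big(|U|/|Q|-\eta\big).$$

For $p=p_Q$, the left side is at least the number of marked sites in $U$. Each test therefore fails with probability at most $e^{-\eta^2\alpha n/2}$. Now $\alpha n=C_0\log N/(\alpha|\Omega|)$. For large $C_0$, a union bound and Chernoff's inequality show that, with probability at least $1-1/N$, we have $p_Q\in\mathcal S_Q$ and $n_Q\le(1+\eta)n$ for all $Q$.

Given $T\in\mathcal S_Q^m$, test each entry against the others. No datum is counted twice, so

$$m\alpha n\big(1-\langle\phi_{T,6\delta}\rangle_Q-\eta\big)\le(1+\eta)n.$$

Since $m\alpha\ge1+\gamma$, this gives $\langle\phi_{T,6\delta}\rangle_Q\ge\gamma/2-2\eta>\eta$. ∎

## 4. Examples and lower bounds.

Let $e_N=e_N(\alpha,L,\sigma)$ be the infimum of the numbers $e$ for which some $L$-valued scheme, possibly randomized, has $\operatorname{err}(f,\mathcal A)\le e$ with probability at least $3/4$, for every $f\in\mathcal B$ and all data satisfying (1.2). This is the optimal error referred to in section 1.

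**Theorem 4.1.** *The following hold for every $L\ge1$, even if the pairs $(X_t,Y_t)$ are required to be independent and identically distributed.*

(a) *If $(L+1)\alpha\le1$, then $e_N\ge cL^{-1-l/d}$.*

(b) *If $\alpha\le N^{-l/(l+d)}$, then $e_N\ge c/L$.*

(c) *If $\alpha\ge N^{-\theta}$ and $N\ge N_0(d,l,\Omega,\theta)$, then $e_N\ge c\,(\rho+\min\{\sigma,\alpha\})/(\alpha L)$.*

(d) *Under the assumptions of* (c), *if $l\ge2$ and $\sigma\ge\rho$, then $e_N\ge c\,\lambda(\alpha)^{l-1}\rho/(\alpha L)$.*

The proof consists of three examples. Fix a smooth function $\chi$ with $0\le\chi\le1$, $\chi(0)=1$, and $\chi(x)=0$ for $|x|\ge1$. Put $k=\lfloor1/\alpha\rfloor$, so that $k\ge1/(2\alpha)$.

**Example I.** Suppose $(L+1)\alpha\le1$. Choose $L+1$ disjoint balls in $\Omega$ with centers $z_j$ and radius $H=cL^{-1/d}\le1$. For a small constant $c_0$, all the functions

$$f(x)=c_0H^l\sum_j\frac{a_j}L\,\chi\Big(\frac{x-z_j}H\Big),\qquad a_j\in\{0,\dots,L\},$$

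belong to $\mathcal B$. At each site, report the value of a fresh uniformly random member of this family. These data satisfy (1.2) for every member, and their law does not depend on $f$.

At each $z_j$, a list of length $L$ misses one of the $L+1$ possible values by at least $c_0H^l/(2L)$. If the $a_j$ are independent and uniform, the probability of a smaller error is at most $(1-1/(L+1))^{L+1}<1/2$. This proves (a).

*Remark 4.1.* For $\alpha\le1/2$, the same construction with $J$ balls and two values per ball gives $2^J$ indistinguishable functions at mutual distance at least $cJ^{-l/d}$. A list of whole functions with small uniform error $e$ must then have at least $\exp(ce^{-d/l})$ members. This is why we form lists point by point.

The remaining examples use families that look small everywhere except in one ball. An *$(A,k,R,\tau)$-bundle*, with $R\ge1$, is a measurable family of smooth functions $u_a$, $0\le a<A$, such that:

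- $u_a(0)=a$, and $u_a(x)=0$ for $|x|\ge R$;
- the derivatives of order $l$ are bounded by a constant depending only on $d,l$;
- for each $|x|\ge1$, all values $u_a(x)$ lie within $\tau$ of a set $E(x)$ of at most $k$ numbers, depending measurably on $x$.

Bundles can be *stacked*. Given an $(A_1,k_1,R_1,\tau)$-bundle with $k_1\le k$, put $A=\lfloor k/k_1\rfloor A_1$ and

$$u_{a+iA_1}(x)=u_a(x)+iA_1\,\chi(x/A^{1/l}),\qquad0\le a<A_1,\quad0\le i<\lfloor k/k_1\rfloor.\tag{4.1}$$

This is an $(A,k,\max\{R_1,A^{1/l}\},\tau)$-bundle.

**Lemma 4.1.** *Suppose that an $(A,k,R,\tau)$-bundle exists. Let $Rh\le1$ and $\tau h^l\le\sigma$, and let $\Omega$ contain $J\ge1$ disjoint balls of radius $Rh$. Let $V$ be the volume of a ball of radius $h$ divided by $|\Omega|$, and put $\pi_0=(1-\alpha V)^N$. If $\pi_0>1/2$ or $J\pi_0>2$, then $e_N\ge cAh^l/L$.*

*Proof.* Let $z_j$ be the centers of the balls. With $a_j$ independent and uniform in $[0,A)$, set

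$$f(x)=c_0h^l\sum_ju_{a_j}\Big(\frac{x-z_j}h\Big).$$

The summands are supported in disjoint balls of radius at most $1$, so their derivatives of order $l$ control the lower ones. Hence $f\in\mathcal B$ for a small constant $c_0\le1$.

Call the ball of radius $h$ about $z_j$ the $j$th *core*. Mark each site independently with probability $\alpha$, and generate the values as follows.

- In a core, report $f(X_t)$ at marked sites and $0$ at the others.
- In the rest of the $j$th ball, report a uniformly random element of $c_0h^lE((X_t-z_j)/h)$.
- Outside the balls, report $0$.

Since $1/k\ge\alpha$, condition (1.2) holds.

A given core has no marked site with probability $\pi_0$. These events are pairwise negatively correlated, because $1-2\alpha V\le(1-\alpha V)^2$. By Chebyshev's inequality, none of them occurs with probability at most $1/(J\pi_0)$. Under either hypothesis, some core therefore has no marked site with probability greater than $1/2$.

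Condition on the sites and marks, and let $j$ be the first such core. The data are then independent of $f(z_j)$, which is uniform on an interval of length $c_0Ah^l$. With conditional probability at least $1/2$, it lies farther than $c_0Ah^l/(4L)$ from $\mathcal A(z_j)$. The overall failure probability thus exceeds $1/4$. ∎

**Example II.** The functions $a\chi$, $0\le a<1$, form a $(1,1,1,0)$-bundle. Stacking gives a $(k,k,k^{1/l},0)$-bundle.

For (b), take $J=1$ and $h=Hk^{-1/l}$ with a small constant $H$. Then

$$1-\pi_0\le C\alpha Nh^d\le CH^dN\alpha^{1+d/l}\le CH^d<1/2.$$

Lemma 4.1 gives $e_N\ge cH^l/L$.

For (c), take $h=c_1\rho^{1/l}$ with $c_1\le1$, and define $\zeta>0$ by $2\zeta=1-\theta(l+d)/l$. Whenever $R\le k^{1/l}\log N$, we have

$$(Rh)^d\le N^{-2\zeta}(\log N)^{d+1}.$$

For large $N$, we can thus take $J\ge N^\zeta$. Moreover, $\pi_0\ge\exp(-Cc_1^d\log N)\ge N^{-\zeta/2}$ if $c_1$ is small. Lemma 4.1 now shows that

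$$e_N\ge cA\rho/L\quad\text{for every }(A,k,R,\tau)\text{-bundle with }R\le k^{1/l}\log N,\ \ \tau\rho\le\sigma.\tag{4.2}$$

In particular, $e_N\ge c\rho/(\alpha L)$.

For the other term, let $\sigma'=\min\{\sigma,\alpha\}>0$. Let $f$ be a constant drawn uniformly from $[0,k\sigma']$, and report independent uniform elements of $\{\sigma',2\sigma',\dots,k\sigma'\}$. These data satisfy (1.2) and are independent of $f$. Hence $e_N\ge k\sigma'/(4L)$, which completes the proof of (c).

**Example III.** Let $r=l-1\ge1$, and let $B\ge2$ be an integer. Put

$$G=B^r,\qquad n=\big\lceil B\log(\sqrt d\,B)\big\rceil+\lceil2\log_2G\rceil,\qquad A_1=G\,2^{2dn}.$$

Let $v_0,\dots,v_{2d-1}$ be the signed coordinate vectors. For $0\le\nu<2d$ and $1\le j\le n$, define

$$t_j=d^{-1/2}e^{(n-j)/B},\qquad P_{\nu n+j}(x)=\Big(1-\frac{x\cdot v_\nu}{t_j}\Big)^r.$$

Write $a\in[0,A_1)$ as $a=a_0+G\sum_{i=1}^{2dn}\xi_i2^{i-1}$, with $0\le a_0<G$ and $\xi_i\in\{0,1\}$. Set

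$$u_a(x)=a_0\,\chi(x/B)+G\,\chi(x/A_1)\sum_{i=1}^{2dn}\xi_i2^{i-1}P_i(x).\tag{4.3}$$

Then $u_a(0)=a$, and $u_a$ vanishes for $|x|\ge A_1$. The derivatives of order $l$ of the first term are at most $CGB^{-l}\le C$. The second term is $\chi(x/A_1)$ times a polynomial of degree at most $r$ with coefficients bounded by $CA_1$. Its derivatives of order $l$ are therefore at most $CA_1^{1+r-l}=C$.

We now count the possible values of $\lfloor u_a(x)\rfloor$. If $|x|\ge B$, the first term vanishes, and there are at most $2^{2dn}$ values.

If $1\le|x|<B$, choose $\nu$ with $y:=x\cdot v_\nu\in[d^{-1/2},B]$, and put

$$j_0=n-\big\lceil B\log(\sqrt d\,y)\big\rceil,\qquad I=\nu n+j_0.$$

Then $1\le j_0\le n$, $2^{j_0}\ge G^2$, and $e^{-1/B}t_{j_0}<y\le t_{j_0}$. It follows that

$$|P_{\nu n+j}(x)|\le\frac{(j_0-j+1)^r}G\quad(1\le j\le j_0),\qquad|P_i(x)|\le CG\quad\text{for all }i.$$

Thus $a_0$ and the digits $\xi_1,\dots,\xi_I$ together contribute to (4.3) at most

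$$G+CG^22^{\nu n}+2^I\sum_{j\le j_0}2^{j-j_0}(j_0-j+1)^r\le C2^I$$

in absolute value. The remaining digits can be chosen in $2^{2dn-I}$ ways.

Consequently, for every $|x|\ge1$, the number $\lfloor u_a(x)\rfloor$ takes at most $k_1=C_32^{2dn}$ values, where $C_3$ is a positive integer depending only on $d,l$. We have constructed an $(A_1,k_1,A_1,1)$-bundle with

$$A_1/k_1=B^r/C_3,\qquad\log\max\{A_1,k_1\}\le CB\log B.$$

Take $B=\lfloor c_2\lambda(\alpha)\rfloor$ with a small constant $c_2$. If $B<2$, then $\lambda(\alpha)$ is bounded and (d) follows from (c). Otherwise $k\ge2$ and $B\log B\le c_2\log(16/\alpha)$. For small $c_2$ this gives $\max\{A_1,k_1\}\le k^{1/l}$ and $B\le\log N$. Stacking by (4.1) yields an $(A,k,R,1)$-bundle with

$$c\,kB^r\le A\le kB^r,\qquad R\le k^{1/l}\log N.$$

Since $\sigma\ge\rho$, inequality (4.2) gives (d). The proof of Theorem 4.1 is complete. ∎

## 5. Conclusions and discussion.

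Under (1.2), a smooth function can be recovered up to the boundary of the domain, with nearly the shortest possible list and nearly the accuracy of the true values alone. Suppose that $(L+1)\alpha\ge1+\gamma$, $\alpha\ge N^{-\theta}$, $\sigma\le\alpha$, and $N$ is large. Theorems 3.2 and 4.1 then determine the optimal error up to constants in three cases: for fixed $\alpha$, for $l=1$, and for $l=2$ with $\sigma=\rho$. In all other cases in this range they determine it up to a factor $C\alpha^{-\epsilon}$.

Several questions remain open.

- For $l\ge3$, there is a gap between $\lambda(\alpha)^{l-1}$ and $\alpha^{-\epsilon}$.
- We do not know whether an unbounded factor is necessary when $\sigma=0$.
- We do not know whether $\alpha^2N$ can be replaced by $\alpha N$ in Proposition 3.1.
- Our polynomial nets are large. A scheme with these guarantees and the simplicity of (1.1) has yet to be found.

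## REFERENCES

[1] E. Arias-Castro, D. L. Donoho, X. Huo, and C. A. Tovey, *Connect the dots: How many random points can a regular curve pass through?*, Adv. in Appl. Probab., 37 (2005), pp. 571–603.

[2] S. Arora and S. Khot, *Fitting algebraic curves to noisy data*, J. Comput. System Sci., 67 (2003), pp. 325–340.

[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[4] M. Charikar, J. Steinhardt, and G. Valiant, *Learning from untrusted data*, in Proc. STOC, 2017, pp. 47–60.

[5] Y.-C. Chen, C. R. Genovese, R. J. Tibshirani, and L. Wasserman, *Nonparametric modal regression*, Ann. Statist., 44 (2016), pp. 489–514.

[6] A. Córdoba, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math., 99 (1977), pp. 1–22.

[7] S. S. Du, Y. Wang, S. Balakrishnan, P. Ravikumar, and A. Singh, *Robust Nonparametric Regression under Huber's ε-Contamination Model*, arXiv:1805.10406, 2018.

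[8] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, *Using and combining predictors that specialize*, in Proc. STOC, 1997, pp. 334–343.

[9] W. Gao, L. Hu, X. Sun, and X. Zhou, *Quasi-interpolation with Random Sampling Centers*, arXiv:2512.19988, 2025.

[10] W. Gao, X. Sun, Z. Wu, and X. Zhou, *Multivariate Monte Carlo approximation based on scattered data*, SIAM J. Sci. Comput., 42 (2020), pp. A2262–A2280.

[11] P. J. Huber, *Robust estimation of a location parameter*, Ann. Math. Statist., 35 (1964), pp. 73–101.

[12] S. Karmalkar, A. Klivans, and P. Kothari, *List-decodable linear regression*, in Advances in Neural Information Processing Systems 32, 2019.

[13] U. Keich, *On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$*, Bull. London Math. Soc., 31 (1999), pp. 213–221.

[14] L. Kolasa and T. Wolff, *On some variants of the Kakeya problem*, Pacific J. Math., 190 (1999), pp. 111–154.

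[15] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk, 14 (1959), no. 2, pp. 3–86.

[16] D. Krieg, E. Novak, and M. Sonnleitner, *Recovery of Sobolev functions restricted to iid sampling*, Math. Comp., 91 (2022), pp. 2715–2738.

[17] N. Littlestone and M. K. Warmuth, *The weighted majority algorithm*, Inform. and Comput., 108 (1994), pp. 212–261.

[18] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili, *List online classification*, in Proc. COLT, 2023.

[19] L. Orseau, T. Lattimore, and S. Legg, *Soft-Bayes: Prod for mixtures of experts with log-loss*, in Proc. ALT, 2017.

[20] P. Raghavendra and M. Yau, *List decodable learning via sum of squares*, in Proc. SODA, 2020, pp. 161–180.

[21] E. Sawyer, *Families of plane curves having translates in a set of measure zero*, Mathematika, 34 (1987), pp. 69–76.

[22] M. Sudan, *Decoding of Reed Solomon codes beyond the error-correction bound*, J. Complexity, 13 (1997), pp. 180–193.

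[23] Z. Sun, M. Lv, and X. Sun, *Monte Carlo Quasi-interpolation of Spherical Data*, arXiv:2510.12027, 2025.

[24] T. Wolff, *A Kakeya-type problem for circles*, Amer. J. Math., 119 (1997), pp. 985–1026.

[25] J. Zahl, *On Maximal Functions Associated to Families of Curves in the Plane*, arXiv:2307.05894, 2023.

[26] P. Zhao and Z. Wan, *Robust nonparametric regression under poisoning attack*, in Proc. AAAI, 2024.
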